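# A Single-Merit-Function Convergence Proof for Kiwiel's Linearly Constrained Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence of Kiwiel's 1984 descent method for minimizing the sum of a linear function and a finite convex function over a polyhedron. One merit function decreases at serious and null steps alike. When the objective values are bounded below, it forces consecutive trial points together in the nonlinear variables, and the optimality of accumulation points then follows from the continuity of the objective. The usual distinction between finitely and infinitely many serious steps is not needed. One further inequality shows that every infinite run is minimizing, even on an unbounded polyhedron, and that its nonlinear variables converge if a solution exists.

**AMS subject classification.** Primary: 65K05. Secondary: 90C25.

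**Key words:** Nonsmooth optimization, convex programming, linear constraints, proximal bundle methods, global convergence

## 1. Introduction

We are concerned with the problem

$$\text{minimize } F(z)=\langle c,y\rangle+f(x)\quad\text{over } S=\{z=(y,x)\in R^M\times R^N: Ay+Bx\le b\}, \tag{1.1}$$

where $c\in R^M$, $b\in R^P$, $A$ and $B$ are matrices of matching sizes, $S$ is nonempty, and $f:R^N\to R$ is convex. At each feasible point we can evaluate $f(x)$ and one arbitrary subgradient $g_f(x)\in\partial f(x)$. The set $S$ may be unbounded.

Kiwiel [K2] proposed for (1.1) a bundle method that stores at most $N+2$ subgradients and penalizes only the variables $x$. His main result, Theorem 3.7 of [K2], is that all accumulation points of an infinite run are solutions. We give a new proof of this theorem and of the convergence statements that accompany it.

The original proof treats two cases. If there are infinitely many serious steps, the descent test is used along a subsequence. If there are finitely many, one passes to the dual subproblem, bounds the aggregate subgradients, and applies a quadratic recursion from [K1]. The shortest later argument known to us is the primal one of Correa and Lemaréchal [CL1, Section 4]. It too consists of one convergence proof for the serious steps and another for a final string of null steps, as do the textbook treatments [HL1, Chapter XV] and [R2, Section 7.4]. The efficiency analyses [K3], [DR1], [DG1], [LZ1] and [LZ2] likewise count the two kinds of steps separately.

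We show that a single argument suffices. The null-step estimate of [CL1], written in terms of search directions, remains true at serious steps up to a multiple of the decrease in $F$ (Lemma 3.2). The whole run can therefore be treated as one string of null steps with summable errors. It then remains only to observe, as for the cutting plane method [CG1], [Ke1], that a linearization is accurate near the point where it was computed. The separate convergence proof for serious steps disappears. No dual problem, proximal mapping, or bound on subgradients or multipliers is used.

Most of the ingredients are known. Aggregate linearizations go back to [K1]. A recent statement of the null-step estimate and of the accompanying error bound is [LZ1, Lemmas 2 and 3]. Closest to our Lemma 3.2 are the serious-step bounds in [R2, (7.68)–(7.69)], [DR1, Lemma 3] and [LZ2, Lemma 4.1]. These bounds lack the squared term on which our proof rests; in [LZ2] that term is computed and then discarded. Our contribution is to keep it and to use it to remove the case analysis. We have not found this argument in the literature. The distance estimate of Lemma 3.4 is standard [K1], [CL1], and is not needed for the main theorem.

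Section 2 recalls the method. Section 3 proves the main theorem and then treats convergence of the whole sequence and termination. Section 4 comments on the scope of the argument.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. The components of $z$, $z^k$, $\tilde z^k$ are $(y,x)$, $(y^k,x^k)$, $(\tilde y^k,\tilde x^k)$, and so on. The main theorem uses two textbook facts: a solution of a quadratic program satisfies the Kuhn–Tucker conditions, and a finite convex function on $R^N$ is continuous [R1, Corollary 10.1.1], hence uniformly continuous on bounded sets.

## 2. The Method

The method maintains an iterate $z^k\in S$ and a set $J^k$ of indices of trial points $\tilde z^j\in S$. With $g^j=g_f(\tilde x^j)$, let

$$f_j(x)=f(\tilde x^j)+\langle g^j,x-\tilde x^j\rangle,\qquad \hat f^k(x)=\max_{j\in J^k}f_j(x),\qquad \hat F^k(z)=\langle c,y\rangle+\hat f^k(x).$$

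Convexity gives $f_j\le f$. The next trial point comes from a solution $(\tilde y^{k+1},\tilde x^{k+1},u^k)$ of the subproblem

$$\begin{aligned}&\text{minimize }\ \langle c,y\rangle+u+\tfrac12|x-x^k|^2\\ &\text{subject to }\ f_j(x)\le u\ \ (j\in J^k),\qquad Ay+Bx\le b.\end{aligned}\tag{2.1}$$

Clearly $u^k=\hat f^k(\tilde x^{k+1})$. We call

$$d^k=\tilde x^{k+1}-x^k\qquad\text{and}\qquad \delta_k=F(z^k)-\hat F^k(\tilde z^{k+1})$$

the direction and the predicted decrease; in [K2] they are denoted by $d_x^k$ and $-v^k$. Lagrange multipliers of (2.1) are numbers $\lambda_j^k\ge0$, $j\in J^k$, and a vector $\mu^k\ge0$ such that

$$\sum_j\lambda_j^k=1,\qquad c+A^T\mu^k=0,\qquad \sum_j\lambda_j^kg^j+B^T\mu^k=-d^k, \tag{2.2}$$

$$\sum_j\lambda_j^kf_j(\tilde x^{k+1})=u^k,\qquad \langle\mu^k,A\tilde y^{k+1}+B\tilde x^{k+1}-b\rangle=0. \tag{2.3}$$

**Algorithm 2.1** ([K2]).

*Step 0 (Initialization).* Choose $z^1\in S$, $\varepsilon_s\ge0$ and $m\in(0,1)$. Put $\tilde z^1=z^1$, $J^1=\{1\}$ and $k=1$.

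*Step 1 (Direction finding).* Compute a solution and Lagrange multipliers of (2.1).

*Step 2 (Stopping criterion).* Stop if $\delta_k\le\varepsilon_s$.

*Step 3 (Line search).* If $F(\tilde z^{k+1})\le F(z^k)-m\delta_k$, put $t_k=1$ (serious step); if not, put $t_k=0$ (null step). Let $z^{k+1}=z^k+t_k(\tilde z^{k+1}-z^k)$.

*Step 4 (Linearization updating).* Put $J^{k+1}=\{j\in J^k:\lambda_j^k\ne0\}\cup\{k+1\}$, replace $k$ by $k+1$, and return to Step 1.

To limit storage, [K2] selects multipliers with at most $N+1$ nonzero $\lambda_j^k$. Our proofs hold for any selection. Subproblem (2.1) has a solution if $S$ is bounded, by compactness; the general case is discussed at the end of Section 3.

Let $\Delta_k=F(z^k)-F(z^{k+1})$ denote the actual decrease. Step 3 is reached only with $\delta_k>0$, and we shall use its test only through the inequalities

$$0\le m\,t_k\delta_k\le\Delta_k, \tag{2.4}$$

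$$F(z^k)-F(\tilde z^{k+1})\le\Delta_k+m\delta_k. \tag{2.5}$$

At a serious step, (2.4) is the test, and the left side of (2.5) equals $\Delta_k$. At a null step $t_k=\Delta_k=0$, and (2.5) holds because the test failed.

## 3. Convergence

We first record what the optimality conditions say about the affine function

$$\ell^k(x)=F(z^k)-\delta_k-\langle d^k,x-\tilde x^{k+1}\rangle .$$

**Lemma 3.1.** *For every $z\in S$,*

$$\ell^k(x)\le F(z)\quad\text{and, unless the method stops at iteration } k,\quad \ell^k(x)\le\hat F^{k+1}(z). \tag{3.1}$$

*Consequently $|d^k|^2\le\delta_k$, and*

$$F(z)\ge F(z^k)-\delta_k-\delta_k^{1/2}|x-x^k|\quad\text{for all } z\in S. \tag{3.2}$$

*Proof.* The affine function

$$z\mapsto\langle c,y\rangle+\sum_j\lambda_j^kf_j(x)+\langle\mu^k,Ay+Bx-b\rangle$$

has gradient $(0,-d^k)$ by (2.2), and value $\hat F^k(\tilde z^{k+1})=F(z^k)-\delta_k$ at $\tilde z^{k+1}$ by (2.3). So it equals $\ell^k(x)$. Its last term is nonpositive on $S$. Its middle term is a convex combination of linearizations that Step 4 retains, and hence is at most $f(x)$ and at most $\hat f^{k+1}(x)$. This proves (3.1).

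Now $\ell^k(x)=F(z^k)-\delta_k+|d^k|^2-\langle d^k,x-x^k\rangle$. Taking $z=z^k$ in (3.1) gives $|d^k|^2\le\delta_k$, and (3.2) follows by the Cauchy–Schwarz inequality. ∎

In particular, if the method stops with $\varepsilon_s=0$, then $z^k$ solves (1.1). Until Corollary 3.6 we assume that it generates an infinite sequence $\{z^k\}$.

From $x^{k+1}=x^k+t_kd^k$, Lemma 3.1 and (2.4), we have

$$\tilde x^{k+2}-\tilde x^{k+1}=(d^{k+1}-d^k)+t_kd^k,\qquad t_k|d^k|^2\le\Delta_k/m. \tag{3.3}$$

Our merit function is

$$W_k=F(z^k)/m+\delta_k-\tfrac12|d^k|^2 .$$

**Lemma 3.2.** *For every $k$ we have $W_k\ge F(z^k)/m+\tfrac12|d^k|^2$ and*

$$W_{k+1}+\Delta_k+\tfrac12|d^{k+1}-d^k|^2\le W_k. \tag{3.4}$$

*Proof.* The lower bound restates $|d^k|^2\le\delta_k$. At $z=\tilde z^{k+2}$, the second inequality in (3.1) reads

$$F(z^k)-\delta_k-\langle d^k,\tilde x^{k+2}-\tilde x^{k+1}\rangle\le F(z^{k+1})-\delta_{k+1}.$$

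Hence, by (3.3),

$$\begin{aligned}\delta_{k+1}+\Delta_k&\le\delta_k+\langle d^k,d^{k+1}-d^k\rangle+\Delta_k/m\\ &=\delta_k+\tfrac12|d^{k+1}|^2-\tfrac12|d^k|^2-\tfrac12|d^{k+1}-d^k|^2+\Delta_k/m,\end{aligned}$$

which is (3.4). ∎

We can now prove the main result.

**Theorem 3.3.** *Every accumulation point of $\{z^k\}$ solves (1.1). More generally, suppose that $\{F(z^k)\}$ is bounded below and that $\{x^k\}_{k\in K}$ is bounded for some infinite set $K$. Then $\delta_k\to0$ along $K$, and $F(z^k)\downarrow\inf_SF$.*

*Proof.* An accumulation point $\bar z$ lies in $S$, and $F(z^k)\downarrow F(\bar z)$ by monotonicity and continuity. So it is enough to prove the general statement.

By Lemma 3.2, $\{W_k\}$ is nonincreasing and bounded below, $\{d^k\}$ is bounded, $\Delta_k\to0$, and $d^{k+1}-d^k\to0$. Then (3.3) gives

$$s^k:=\tilde x^{k+1}-\tilde x^k\to0 .$$

Using in turn (2.5), the inclusion $k\in J^k$, and the subgradient inequality $f(\tilde x^k-s^k)\ge f(\tilde x^k)-\langle g^k,s^k\rangle$, we obtain

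$$\begin{aligned}(1-m)\delta_k-\Delta_k&\le F(\tilde z^{k+1})-\hat F^k(\tilde z^{k+1})\\ &\le f(\tilde x^k+s^k)-f(\tilde x^k)-\langle g^k,s^k\rangle\\ &\le f(\tilde x^k+s^k)-2f(\tilde x^k)+f(\tilde x^k-s^k).\end{aligned}$$

The points $\tilde x^k=x^k+d^k-s^k$ are bounded along $K$, so the last expression tends to zero along $K$ by uniform continuity. Thus $\delta_k\to0$ along $K$. Passing to the limit along $K$ in (3.2) gives $F(z)\ge\lim_kF(z^k)$ for every $z\in S$. ∎

For bounded $S$ we may take $K=\{1,2,\dots\}$. So $\{z^k\}$ is then minimizing and has a subsequence converging to a solution, which is Corollary 3.8 of [K2]. The remaining convergence statements of [K2], its Corollary 3.9 and Lemma 3.10, require one more use of (3.1).

**Lemma 3.4.** *If $z\in S$ and $F(z)\le F(z^k)$ for all $k$, then $|x^k-x|^2+2F(z^k)/m$ is nonincreasing in $k$.*

*Proof.* The inequality $\ell^k(x)\le F(z)\le F(z^k)$ says that $\langle d^k,\tilde x^{k+1}-x\rangle\le\delta_k$. Since $t_k\in\{0,1\}$, (2.4) yields

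$$|x^{k+1}-x|^2-|x^k-x|^2=t_k\left(2\langle d^k,\tilde x^{k+1}-x\rangle-|d^k|^2\right)\le2t_k\delta_k\le2\Delta_k/m.\qquad∎$$

**Corollary 3.5.** (i) *$F(z^k)\downarrow\inf_SF$, where the infimum may be $-\infty$.*

(ii) *Suppose that some $z\in S$ satisfies $F(z)\le F(z^k)$ for all $k$, as is the case if (1.1) has a solution. Then $\delta_k\to0$, and there is a solution $(\bar y,\bar x)$ of (1.1) such that $x^k\to\bar x$ and $\tilde x^k\to\bar x$. If $S$ is bounded, $\bar y$ may be taken to be any accumulation point of $\{y^k\}$.*

*Proof.* If there is no $z$ as in (ii), each value of $F$ on $S$ exceeds some $F(z^k)$, and (i) holds. If there is one, Lemma 3.4 shows that $\{x^k\}$ is bounded, and Theorem 3.3 gives (i) and $\delta_k\to0$.

In the latter case the points $(x^k,\langle c,y^k\rangle)=(x^k,F(z^k)-f(x^k))$ are bounded. They lie in a linear image of the polyhedron $S$, and such an image is polyhedral, hence closed [R1, Theorem 19.3]. So a subsequence of them converges to $(\bar x,\langle c,\bar y\rangle)$ for some $\bar z\in S$. Then $F(\bar z)=\lim_kF(z^k)$, so $\bar z$ is a solution. By Lemma 3.4, the sequence

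$$|x^k-\bar x|^2+2[F(z^k)-F(\bar z)]/m$$

is nonincreasing, and it has a subsequence tending to zero. Therefore $x^k\to\bar x$. Also $|\tilde x^{k+1}-x^k|^2\le\delta_k\to0$. Finally, any accumulation point of $\{y^k\}$, paired with $\bar x$, is an accumulation point of $\{z^k\}$, and so is a solution by Theorem 3.3. ∎

Convergence of the trial points is known for the unconstrained method; see [DR1, Theorem 1]. We finish with solvability of the subproblems and termination.

**Corollary 3.6.** *Suppose that $F$ is bounded below on $S$. Then every subproblem (2.1) has a solution. If moreover $\varepsilon_s>0$, the method stops at some iteration $k$, and*

$$F(z^k)\le F(z)+\varepsilon_s+\varepsilon_s^{1/2}|x-x^k|\quad\text{for all } z\in S.$$

*Proof.* The linear program $\min\{\langle c,y\rangle:Ay\le b-Bx^1\}$ is feasible and bounded below, so it has a multiplier $\mu\ge0$ with $c+A^T\mu=0$. On its feasible set, the objective of (2.1) is therefore at least $\langle\mu,Bx-b\rangle+f_k(x)+\frac12|x-x^k|^2$, which is bounded below. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [FW1].

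If the method never stopped, we would have $\delta_k>\varepsilon_s$ for all $k$, and (2.4) would give $m\varepsilon_s\sum_kt_k\le\sum_k\Delta_k<\infty$. Then $\{x^k\}$ would be eventually constant, and Theorem 3.3 would give $\delta_k\to0$, a contradiction. The final estimate is (3.2). ∎

## 4. Conclusions

The convergence results of [K2] follow from the aggregate inequality (3.1), evaluated at the current iterate, at the next trial point and at a comparison point, together with the accuracy of the newest linearization. The merit inequality (3.4) replaces the separate convergence analyses of serious and null steps.

The argument uses two features of Algorithm 2.1: the weight of the quadratic term is fixed, and the aggregate information is retained after every step. It applies without change if Step 4 keeps additional linearizations. We make no claim for variants that vary the weight or discard the bundle after a serious step.

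## References

[CG1] E.W. Cheney and A.A. Goldstein, "Newton's method for convex programming and Tchebycheff approximation", Numerische Mathematik 1 (1959) 253–268.

[CL1] R. Correa and C. Lemaréchal, "Convergence of some algorithms for convex minimization", Mathematical Programming 62 (1993) 261–275.

[DG1] M. Díaz and B. Grimmer, "Optimal convergence rates for the proximal bundle method", SIAM Journal on Optimization 33 (2023) 424–454.

[DR1] Y. Du and A. Ruszczyński, "Rate of convergence of the bundle method", Journal of Optimization Theory and Applications 173 (2017) 908–922. Numbering follows arXiv:1609.00842.

[FW1] M. Frank and P. Wolfe, "An algorithm for quadratic programming", Naval Research Logistics Quarterly 3 (1956) 95–110.

[HL1] J.-B. Hiriart-Urruty and C. Lemaréchal, Convex Analysis and Minimization Algorithms II, Springer, Berlin, 1993.

[K1] K.C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization", Mathematical Programming 27 (1983) 320–341.

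[K2] K.C. Kiwiel, "A descent algorithm for large-scale linearly constrained convex nonsmooth minimization", CP-84-15, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1984.

[K3] K.C. Kiwiel, "Efficiency of proximal bundle methods", Journal of Optimization Theory and Applications 104 (2000) 589–603.

[Ke1] J.E. Kelley, "The cutting-plane method for solving convex programs", Journal of the Society for Industrial and Applied Mathematics 8 (1960) 703–712.

[LZ1] F.-Y. Liao and Y. Zheng, "Revisiting proximal bundle methods: improved rates under Hölder smoothness", arXiv:2609.15806, 2026.

[LZ2] Z. Lin and Z. Zhang, "Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration", arXiv:2609.11480, 2026.

[R1] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[R2] A. Ruszczyński, Nonlinear Optimization, Princeton University Press, Princeton, 2006.
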